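\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\Exp}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cmax}{c_{\max}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Expl}{Expl}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Last-Iterate Equilibrium Learning in Symmetric Congestion Games\\ via Pairwise Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the last-iterate theorem of Michou, Kontalexi, and Fotakis for symmetric congestion games under semi-bandit feedback. Their consensus-regularized dynamics converge almost surely to the symmetric mixed equilibrium, with expected squared distance $O(t^{-2/3})$ and expected deviation gain $O(t^{-1/3})$. The original proof rests on global strong convexity of a regularized potential. We show that this property is unnecessary. Any two players face the same opponents apart from each other, so the difference of their strategies contracts by itself. Once the players agree, the same contraction estimate takes each of them to equilibrium. The argument only needs the penalty to exceed the largest latency increment. This removes a factor of up to $n/2$ from the threshold for $n$ players, and covers cases where the regularized potential is not convex.
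\end{abstract}

\section{Introduction}

Atomic congestion games describe players who share resources, such as roads or network links, that become more expensive as more players use them. A pure Nash equilibrium always exists \citep{rosenthal}, although finding one is PLS-complete \citep{fabrikant}. When the game is repeated and players see only the resources they use, one asks how fast their mixed strategies can approach an equilibrium. \citet{panageas} give a polynomial rate for the deviation gain averaged over time.

For symmetric games with strictly increasing latencies, \citet{mkf}, building on the thesis of \citet{michou}, obtain a guarantee at every round. Their players run projected stochastic gradient descent with an extra term, of strength $\rho$, that pulls each player toward the population mean. The main result, their Theorem~4.2, gives polynomial last-iterate rates and almost-sure convergence from any initialization.

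That proof treats the dynamics as the minimization of one function of all $n$ strategies. It computes the curvature of Rosenthal's potential on symmetric profiles using Bernstein polynomials. It then bounds the regularized Hessian on the whole strategy space, by splitting vectors according to sign and into consensus and disagreement components, and identifies the minimizer through permutation invariance. A distance recursion gives the rates, and a stopping-time argument gives almost-sure convergence. We know of no other proof.

\paragraph{Contribution and techniques.}
We prove the same theorem, for the same algorithm and schedules, by comparing two strategies at a time. The only structural input is that a player's expected resource cost is affine in each opponent's marginal, with slope between the smallest and largest latency increments, $\delta$ and $\Delta$ (Proposition~\ref{prop:slope}).

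First, compare players $i$ and $j$. Their lists of opponents differ in one entry, and the population mean cancels when their updates are subtracted. Congestion pushes them apart with strength at most $\Delta$, while the penalty pulls them together with strength $\rho$. They therefore synchronize when $\rho>\Delta$, whatever the other players do. Second, compare player $i$ with the equilibrium. Her $n-1$ opponents are now approximate copies of herself, so congestion pushes her toward equilibrium with strength at least $(n-1)\delta$. Both comparisons are instances of one standard telescoping estimate (Lemma~\ref{lem:contraction}).

No Hessian or eigenvalue bound is needed. Almost-sure convergence follows from the rate along the rounds $t=k^2$, without stopping times or martingale theorems. The resulting Theorem~\ref{thm:main} also has a weaker hypothesis than the original, and it applies in cases where the convexity used in the original proof fails (Appendix~\ref{app:example}).

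\subsection{Related work}

\paragraph{Learning under congestion feedback.}
Best-iterate and time-averaged guarantees are due to \citet{cui}, \citet{panageas}, and \citet{dadi}. The model, algorithm, and estimator below are those of \citet{mkf}, who build on the marginal representation and cost estimator of \citet{panageas}. The slope bound appears in \citet{mkf} as a bound on Hessian entries. We also retain their one-step distance inequality and their conversion from distance to exploitability. All of these facts are proved here.

\paragraph{Consensus and synchronization.}
Proving agreement first, and then treating the remaining disagreement as a perturbation, is a standard plan in distributed optimization, where agents average their iterates by communicating \citep{ram,bianchi}. Cancelling a common input between identical agents is familiar from the contraction analysis of coupled oscillators \citep{wang,russo}. Our observation is that the cost field of a symmetric congestion game permits such a cancellation, and that this replaces the convexity analysis.

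\paragraph{Other tools.}
Isolating one or two terms of a Bernoulli sum is a classical device \citep{hoeffding}. Our existence argument is that of \citet{beckmann}. The weighted telescoping sum is standard for stochastic gradient methods \citep[see][Section~3]{lacoste}. Passing through the squares is Rajchman's method for the strong law of large numbers \citep[see][Section~5.1]{chung}.

\section{Model and Preliminaries}

\paragraph{Game and marginal representation.}
The game has $n\ge2$ players, a set $\mathcal E$ of $m\ge1$ resources, and a common action set $\mathcal P\subseteq2^{\mathcal E}$ whose members cover $\mathcal E$. We identify a mixed strategy with its vector of resource marginals, a point of
\[
 \X=\conv\{\mathbf 1_p:p\in\mathcal P\}\subseteq[0,1]^m .
\]
Norms are Euclidean, $D\le\sqrt m$ is the diameter of $\X$, and $\Pi$ is the projection onto $\X$, which is nonexpansive. At a profile $x\in\X^n$, the players draw their actions independently. The indicator $Z_{i,e}$ that player $i$ uses $e$ has mean $x_{i,e}$, and the load of $e$ is $L_e=\sum_iZ_{i,e}$. We write $\bar x=\frac1n\sum_ix_i$.

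\paragraph{Latencies and information.}
Each user of $e$ pays $c_e(L_e)$, where $c_e:\{1,\ldots,n\}\to[0,\cmax]$ is strictly increasing. Let $\delta_e$ and $\Delta_e$ be the smallest and largest of the increments $c_e(k+1)-c_e(k)$, and put $\delta=\min_e\delta_e>0$ and $\Delta=\max_e\Delta_e$. A player sees $L_e$ and $c_e(L_e)$ only for the resources she uses.

\paragraph{Expected costs.}
Player $i$ has expected cost $\ip{x_i}{g_i(x)}$, where
\[
 g_{i,e}(x)=\Exp\Bigl[c_e\Bigl(1+\sum_{k\ne i}Z_{k,e}\Bigr)\Bigr].
\]
Thus $g_i(x)=f(x_{-i})$ for a single function $f:\X^{n-1}\to[0,\cmax]^m$ that does not depend on $i$ or on the order of its arguments. Let $h(y)=f(y,\ldots,y)$.

\paragraph{Symmetry and equilibrium quality.}
The exploitability of a profile is the largest gain from a unilateral deviation,
\[
 \Expl(x)=\max_i\max_{u\in\X}\ip{g_i(x)}{x_i-u}.
\]
Mixed Nash equilibria are the profiles with $\Expl(x)=0$. In particular, $x^\star=(y^\star,\ldots,y^\star)$ is an equilibrium exactly when
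\begin{equation}
 \ip{h(y^\star)}{u-y^\star}\ge0\qquad\text{for all }u\in\X.
 \label{eq:nash}
\end{equation}

\section{Consensus Regularization}

The regularized cost field of \citet{mkf} is
\[
 G_i(x)=g_i(x)+\rho(x_i-\bar x).
\]
We need two identities, one for each comparison described in the introduction. Call an $m\times m$ matrix a \emph{slope matrix} if it is diagonal with diagonal entries in $[\delta,\Delta]$.

\begin{proposition}
\label{prop:slope}
For $x\in\X^n$, $y\in\X$, and $i\ne j$, there are slope matrices $A$ and $A_k$, depending continuously on $x$ and $y$, such that
\begin{align}
 G_i(x)-G_j(x)&=(\rho I-A)(x_i-x_j),\label{eq:pair}\\
 g_i(x)-h(y)&=\sum_{k\ne i}A_k(x_k-y).\label{eq:hybrid}
\end{align}
\end{proposition}

\begin{proof}
Single out one argument $u$ of $f$, and let $S$ count the users of $e$ among the other $n-2$ opponents. By independence,
\[
 f_e=\Exp[c_e(S+1)]+u_e\,\Exp[c_e(S+2)-c_e(S+1)].
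\]
So replacing $u$ by $u'$ changes $f$ by a slope matrix times $u'-u$, and this matrix is polynomial in the other arguments. The opponents of $i$ are obtained from those of $j$ by replacing $x_i$ with $x_j$. Hence $g_i(x)-g_j(x)=A(x_j-x_i)$, which gives~\eqref{eq:pair}. For~\eqref{eq:hybrid}, replace the $n-1$ copies of $y$ by the $x_k$ one at a time.
\end{proof}

\begin{proposition}
\label{prop:equilibrium}
Exactly one $y^\star\in\X$ satisfies~\eqref{eq:nash}.
\end{proposition}

\begin{proof}
Each $h_e(y)$ is a polynomial in $y_e$ alone, so $h$ is the gradient of a polynomial. Any minimizer of that polynomial on $\X$ satisfies~\eqref{eq:nash}. If $y$ and $y'$ are two solutions, adding their inequalities and using~\eqref{eq:hybrid} gives $0\ge\ip{h(y')-h(y)}{y'-y}\ge(n-1)\delta\norm{y'-y}^2$.
\end{proof}

\section{Semi-Bandit Learning and Convergence}

We first recall the algorithm and bound its estimator. We then apply one contraction lemma to each of~\eqref{eq:pair} and~\eqref{eq:hybrid}.

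\subsection{Gradient Estimation and Learning Algorithm}

Player $i$ explores with a fixed $q_i\in\X$ whose coordinates are positive. Put $\bar\mu=\min_{i,e}q_{i,e}$. Averaging $m$ actions, one containing each resource, achieves $\bar\mu\ge1/m$. In Algorithm~\ref{alg}, the player keeps a hidden marginal $y_i^t$ and plays a marginal $x_i^t$ whose coordinates are at least $\mu_t=\bar\mu\gamma_t$. She estimates $G_i(x^t)$ by
\begin{equation}
 \widehat G_{i,e}^t=\rho\,\frac{n-1}{n}\,x_{i,e}^t+\frac{Z_{i,e}^t}{x_{i,e}^t}\Bigl[c_e(L_e^t)-\frac\rho n(L_e^t-1)\Bigr],
 \label{eq:estimator}
\end{equation}
where the second term is zero if $Z_{i,e}^t=0$. This is the estimator in equations (9)--(11) of \citet{mkf}, with its terms collected. Let $\F_t$ be the history before the actions of round $t$ are drawn.

\begin{algorithm}[ht]
\caption{Consensus-regularized learning for player $i$ \citep{mkf}}
\label{alg}
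\begin{algorithmic}[1]
\REQUIRE $n$, $\rho$, $q_i$, schedules $\gamma_t\in(0,1]$ and $\eta_t>0$, and $y_i^1\in\X$.
\FOR{$t=1,2,\ldots$}
\STATE Independently of the other players, draw an action with marginals $x_i^t=(1-\gamma_t)y_i^t+\gamma_tq_i$.
\STATE Form $\widehat G_i^t$ from the observed costs and loads by~\eqref{eq:estimator}.
\STATE Move to $y_i^{t+1}=\Pi(y_i^t-\eta_t\widehat G_i^t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Estimator]
\label{lem:estimator}
With $K=\cmax+2\rho$,
\[
 \Exp[\widehat G_i^t\mid\F_t]=G_i(x^t),\qquad
 \norm{\widehat G_i^t}\le\frac{\sqrt m\,K}{\mu_t},\qquad
 \Exp\norm{\widehat G_i^t}^2\le\frac{mK^2}{\mu_t}.
\]
\end{lemma}

\begin{proof}
Condition on $\F_t$. In~\eqref{eq:estimator} we may replace $L_e^t$ by $1+\sum_{k\ne i}Z_{k,e}^t$, which is independent of $Z_{i,e}^t$. The second term thus has mean $g_{i,e}(x^t)-\frac\rho n\sum_{k\ne i}x_{k,e}^t$, proving the first claim. Next, $|\widehat G_{i,e}^t|\le\rho+(\cmax+\rho)Z_{i,e}^t/x_{i,e}^t$. The right side is at most $K/\mu_t$ and has mean $K$, so its second moment is at most $K^2/\mu_t$.
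\end{proof}

\subsection{Last-Iterate Convergence}

Let $x^\star=(y^\star,\ldots,y^\star)$ be the equilibrium of Proposition~\ref{prop:equilibrium}.

\paragraph{Conversion from distance to exploitability.}
It is enough to control the distance to $x^\star$, because every $x\in\X^n$ satisfies
\begin{equation}
 \Expl(x)\le C_{\rm expl}\norm{x-x^\star},\qquad C_{\rm expl}=(n-1)\Delta D+\sqrt m\,\cmax .
 \label{eq:expl}
\end{equation}
Appendix~\ref{app:expl} contains the short verification.

\begin{theorem}[Anytime last-iterate convergence]
\label{thm:main}
Let $\rho>\Delta$, $0<\lambda\le\min\{(n-1)\delta,\rho-\Delta\}$, and $0<\gamma_0\le1$. Let every player follow Algorithm~\ref{alg}, from any initial marginal, with
\[
 \gamma_t=\gamma_0t^{-1/3},\qquad\eta_t=\frac2{\lambda t}.
\]
Then, for all $t\ge1$,
\[
 \Exp\norm{x^t-x^\star}^2\le C_{\rm any}t^{-2/3},\qquad
 \Exp[\Expl(x^t)]\le C_{\rm expl}\sqrt{C_{\rm any}}\,t^{-1/3},
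\]
where $C_{\rm any}$ is bounded by a polynomial in $n,m,\cmax,\rho,\lambda^{-1},\bar\mu^{-1},\gamma_0^{-1}$. Both $y^t$ and $x^t$ converge to $x^\star$ almost surely.
\end{theorem}

Theorem~4.2 of \citet{mkf} has the same conclusions, with $\Delta$ replaced in the conditions on $\rho$ and $\lambda$ by
\[
 \max_e\Bigl\{\delta_e+\frac n2(\Delta_e-\delta_e)\Bigr\}.
\]
This quantity is at least $\Delta$ because $n\ge2$. Every choice of parameters allowed there is therefore allowed here.

In the proof, each $O(\cdot)$ holds for all $t\ge1$, with a deterministic constant that is polynomially bounded in the parameters listed in the theorem. For sequences of random vectors, write
\[
 u_t\approx v_t\qquad\text{if}\qquad\Exp\norm{u_t-v_t}^2=O(t^{-2/3}).
\]
By the triangle inequality in $L^2$, such relations can be chained and added. They can also be multiplied by random matrices of norm $O(1)$. Since $\norm{x_i^t-y_i^t}\le D\gamma_t$, we have $x_i^t\approx y_i^t$.

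\begin{lemma}[Contraction]
\label{lem:contraction}
Let $z_t$ be $\F_t$-measurable with $\norm{z_t}\le D$. Suppose that
\[
 \norm{z_{t+1}}\le\norm{z_t-\eta_t\xi_t},\qquad
 \Exp\norm{\xi_t}^2=O(t^{1/3}),\qquad
 \Exp[\xi_t\mid\F_t]\approx B_tz_t,
\]
where $\eta_t=2/(\lambda t)$ and $B_t$ is a random diagonal matrix with diagonal entries at least $\lambda$. Then $z_t\approx0$.
\end{lemma}

\begin{proof}
Put $a_t=\Exp\norm{z_t}^2$ and $b_t=\Exp[\xi_t\mid\F_t]-B_tz_t$. We have
\[
 2\ip{B_tz_t+b_t}{z_t}\ge2\lambda\norm{z_t}^2-2\norm{b_t}\norm{z_t}\ge\lambda\norm{z_t}^2-\norm{b_t}^2/\lambda .
\]
Squaring the first hypothesis and taking expectations therefore gives
\begin{equation}
 a_{t+1}\le\Bigl(1-\frac2t\Bigr)a_t+\frac{2\,\Exp\norm{b_t}^2}{\lambda^2t}+\frac{4\,\Exp\norm{\xi_t}^2}{\lambda^2t^2}.
 \label{eq:recursion}
\end{equation}
Hence $ta_{t+1}\le(t-1)a_t+O(t^{-2/3})$, which telescopes to $ta_{t+1}=O(t^{1/3})$. Together with $a_1\le D^2$, this is the claim.
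\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Lemma~\ref{lem:contraction} twice. Each time, its first hypothesis holds because $\Pi$ is nonexpansive, and its second holds by Lemma~\ref{lem:estimator}.

\emph{Step 1: any two players synchronize.}
For $i\ne j$, take $z_t=y_i^t-y_j^t$ and $\xi_t=\widehat G_i^t-\widehat G_j^t$. By~\eqref{eq:pair}, for a slope matrix $A^t$,
\[
 \Exp[\xi_t\mid\F_t]=(\rho I-A^t)(x_i^t-x_j^t)\approx(\rho I-A^t)z_t .
\]
Since $\rho-\Delta\ge\lambda$, the lemma gives $y_i^t\approx y_j^t$. Consequently $x_k^t\approx y_i^t$ for all $i$ and $k$, and $x_i^t-\bar x^t\approx0$.

\emph{Step 2: each player approaches equilibrium.}
Condition~\eqref{eq:nash} says that $y^\star=\Pi(y^\star-\eta_th(y^\star))$. Take $z_t=y_i^t-y^\star$ and $\xi_t=\widehat G_i^t-h(y^\star)$. By~\eqref{eq:hybrid} and Step~1, for slope matrices $A_k^t$,
\[
 \Exp[\xi_t\mid\F_t]=\sum_{k\ne i}A_k^t(x_k^t-y^\star)+\rho(x_i^t-\bar x^t)\approx\Bigl(\sum_{k\ne i}A_k^t\Bigr)z_t .
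\]
Since $(n-1)\delta\ge\lambda$, the lemma gives $y_i^t\approx y^\star$. Thus $x^t\approx y^t\approx x^\star$, which is the distance bound. The exploitability bound follows from~\eqref{eq:expl} and Jensen's inequality.

\emph{Step 3: almost-sure convergence.}
By Step~2, $\Exp\sum_k\norm{y^{k^2}-x^\star}^2=\sum_kO(k^{-4/3})<\infty$, so $y^{k^2}\to x^\star$ almost surely. On every sample path, Lemma~\ref{lem:estimator} gives $\norm{y_i^{t+1}-y_i^t}\le\eta_t\norm{\widehat G_i^t}=O(t^{-2/3})$. Hence, for $k^2\le t<(k+1)^2$,
\[
 \norm{y^t-y^{k^2}}\le2k\cdot O(k^{-4/3})=O(k^{-1/3}).
\]
So $y^t\to x^\star$ almost surely, and the same holds for $x^t$ because $\gamma_t\to0$.
\end{proof}

\section{Discussion and Limitations}

The proof explains the two constraints on $\lambda$ separately: $\rho-\Delta$ governs agreement, and $(n-1)\delta$ governs the motion of the agreed strategy. The penalty only has to overcome the repulsion between two players, which is a weaker requirement than making the whole potential convex. The two thresholds coincide for affine latencies and for $n=2$.

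The theorem of \citet{mkf} asserts the existence of $C_{\rm any}$, and their proof supplies a value. Ours is also polynomial, but using the contraction lemma twice can make it larger, by a factor of order at most $((n-1)\Delta+\rho)^2/\lambda^2$ (Appendix~\ref{app:constant}). Their strong convexity theorem is neither used nor reproved here. As in their work, the players must observe loads, know valid values of $\rho$ and $\lambda$, and share the same schedules.

\appendix

\section{From Distance to Exploitability}
\label{app:expl}

\begin{proof}[Proof of~\eqref{eq:expl}]
For any player $i$ and any $u\in\X$,
\[
 \ip{g_i(x)}{x_i-u}=\ip{g_i(x)-h(y^\star)}{x_i-u}+\ip{h(y^\star)}{x_i-y^\star}+\ip{h(y^\star)}{y^\star-u}.
\]
The first term is at most $(n-1)\Delta D\norm{x-x^\star}$ by~\eqref{eq:hybrid}. The second is at most $\sqrt m\,\cmax\norm{x-x^\star}$, and the third is nonpositive by~\eqref{eq:nash}.
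\end{proof}

\section{An Explicit Constant}
\label{app:constant}

This appendix and the next are not needed for the proof of Theorem~\ref{thm:main}. To obtain a value for $C_{\rm any}$, put
\[
 N(z)=\sup_{t\ge1}t^{1/3}\bigl(\Exp\norm{z_t}^2\bigr)^{1/2},\qquad
 \sigma=K\sqrt{\frac m{\bar\mu\gamma_0}},\qquad
 \Lambda=(n-1)\Delta+\rho .
\]
Then $N(x_i-y_i)\le D$, $2\rho D\le\sigma$, and $\lambda\le\rho\le\Lambda$. Both applications of Lemma~\ref{lem:contraction} have $\Exp\norm{\xi_t}^2\le4\sigma^2t^{1/3}$. With $H=(2N(b)^2+16\sigma^2)/\lambda^2$, telescoping~\eqref{eq:recursion} gives $a_{t+1}\le3Ht^{-2/3}\le5H(t+1)^{-2/3}$. Since also $a_1\le D^2\le H$,
\[
 N(z)\le\bigl(4N(b)+9\sigma\bigr)/\lambda .
\]
In Step~1, $N(b)\le2\rho D\le\sigma$. So $N(y_i-y_j)\le13\sigma/\lambda$, and both $N(x_k-y_i)$ and $N(x_i-\bar x)$ are at most $14\sigma/\lambda$. In Step~2 this gives $N(b)\le14\Lambda\sigma/\lambda$, and hence $N(x_i-y^\star)\le66\Lambda\sigma/\lambda^2$. We may therefore take
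\[
 C_{\rm any}=66^2\,n\Lambda^2\sigma^2/\lambda^4 .
\]
For comparison, the value in Appendix~B of \citet{mkf} is at least $3n\sigma^2/\lambda^2$.

\section{A Nonconvex Example}
\label{app:example}

The regularized potential of \citet{mkf} is
\[
 F_\rho(x)=\Exp\Bigl[\sum_e\sum_{r=1}^{L_e}c_e(r)\Bigr]+\frac\rho2\sum_i\norm{x_i-\bar x}^2 .
\]
Take three players and two parallel links with latency tables $(1,2,6)$ and $(1,5,6)$, so that $\Delta=4$. With $0,1,2,3$ players on the first link, the double sum equals $12,7,4,9$, respectively. If the players choose the first link with probabilities $s$, $1-s$, and $1-s$, then
\[
 F_\rho=4+11s-14s^2+6s^3+\frac{2\rho}3(1-2s)^2,\qquad0\le s\le1 .
\]
The second derivative at $s=0$ is $16\rho/3-28$. For $4<\rho<21/4$, the function $F_\rho$ is therefore not convex on $\X^3$, although Theorem~\ref{thm:main} applies.

\end{document}
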